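# Learning Near-Optimal Dynamic Incentives for Non-Degenerate Multiplicative-Weights Workers in a Single Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

When crowd workers learn from past payments, a requester can earn much more from a changing payment than from any fixed one. We show that the best payment sequence can be matched within one episode of $T$ steps, up to sublinear regret, without knowing the workers' utilities. Workers run multiplicative weights on expected utilities, with step sizes of order $T^{-1/2}$. The numbers of workers, strategies and payment rules are fixed, and the utilities are non-degenerate with a known margin. Given noisy observations of the workers' strategies, our mechanism has regret $\tilde O(T^{2/3})$ against the best sequence, and $\tilde O(T^{3/5})$ when only costs and initial weights are unknown. For binary labeling with binary effort, it needs no ground truth, provided that each step has $\Omega(\log^2T)$ tasks, the largest payment covers every worker's cost, and the smallest covers the costs of four workers. With polylogarithmically many tasks per step, both exponents are optimal, even for a requester who has the ground truth.

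## 1 Introduction

Much of the labeled data used in machine learning is bought from workers whose effort cannot be checked. Hu, Liang, Liu and Zhang [1] proposed to handle this by combining inference with reinforcement learning. Inference estimates how well each worker labels, and a learning algorithm adjusts the scale of the payments. Their most striking experiment concerns workers who follow the multiplicative weights update (MWU). The best fixed scale earns 11.7, their algorithm earns 15.7 after 500 training episodes, and an exhaustive search over time-varying schedules earns 17.5.

This raises a question that their analysis leaves open. Can a requester provably earn as much as the best *dynamic* policy? A real requester has only one episode, because the workers' memories cannot be reset. Every experiment changes their later behavior. The best policy may also depend on how they respond in situations that it creates only near the end, when it is too late to change course.

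In this paper, we answer the question for non-degenerate MWU workers and determine the price of learning. There are two main ideas.

The first is that an undecided learner is a precise measuring instrument. Watching a worker switch strategies at time $\tau$ locates his cost to about $\sqrt T/\tau$, which suggests regret $T^{3/4}$. Keeping him undecided for $\tau$ steps locates it to about $\sqrt T/\tau^{3/2}$.

The second is that a plan computed for slightly wrong utilities can be repaired while it runs. Played as it stands, the plan can fail, because the workers amplify utility errors by a factor of $\sqrt T$. We insert a small number of extra steps that make the real workers behave as the plan predicts.

Our contributions are as follows. (1) For any fixed finite menu of payment rules and non-degenerate MWU workers with step sizes of order $T^{-1/2}$, we obtain regret $\tilde O(T^{2/3})$ against the best sequence. This improves to $\tilde O(T^{3/5})$ when only costs and initial weights are unknown. With one worker, the result covers almost every two-player matrix game against an MWU opponent. (2) We obtain the same rates in binary crowdsourcing without ground truth, under Assumptions A1–A3 below. (3) We prove that both exponents are optimal in that model when each step has polylogarithmically many tasks. (4) When the value of labels is additive and the top payment equals that value, we show that the best dynamic policy earns at least half of the first-best profit, up to $O(\sqrt T)$. The fraction is tight, and no constant fraction holds for fixed payments.

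## 2 Related Work

Three lines of research are relevant.

*Peer Prediction:* Dasgupta and Ghosh [2] reward effort by comparing reports across tasks. Liu and Chen [3] learn a fixed reward level for workers who play an equilibrium. Feng, Yu and Chen [4] study when learning agents become truthful under a fixed mechanism. Our scores combine the three-worker moment identity used by Bonald and Combes [5] with the standard device of estimating a power series term by term.

*Learning Contracts:* Ho, Slivkins and Vaughan [6], Zhu et al. [7], and Ai, Simchi-Levi and Zhong [8] bound regret against the best fixed contract when agents best respond in each round. Agrawal and Tang [9] compete with dynamic prices in a parametric demand model that depends on the average past price. Our benchmark is a form of policy regret [10], with unbounded memory and with all sequences as competitors.

*Optimizing against Learners:* Braverman et al. [11] and Deng, Schneider and Sivan [12] showed that MWU-type learners can be exploited beyond the best fixed commitment, known as the Stackelberg value. Guruganesh et al. [13] found the optimal dynamic linear contract against one such learner: pay at a constant rate and then stop. These results assume that the learner's utilities, or their distribution, are known. Even then, planning is computationally hard in large games [14]. For unknown utilities, Brown, Schneider and Vodrahalli [15] and Zhang, Ma and Mazumdar [16] study how to reach the Stackelberg value.

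The closest works are [13] and [16]. We use the dynamic benchmark of the first under the lack of information of the second. To our knowledge, no earlier regret bound does this for general games. Our proofs borrow least-squares confidence sets [17], rare model updates [18], and the centroid cutting method based on Grünbaum's inequality [19].

## 3 Problem Formulation

**Crowdsourcing model.** We follow [1], with a rescaled score. At each step $t=0,\dots,T-1$, each of $N$ workers labels $M$ tasks with true labels $\mathcal L(m)\in\{-1,+1\}$.

Worker $i$ exerts effort on each task with probability $e_i^t$. His label $L_i(m)$ is correct with probability $(1+\theta_i)/2$ under effort, and with probability $1/2$ otherwise. Errors are independent across workers and tasks. His *quality* is $q_i^t=\theta_ie_i^t$. Effort costs $\theta_ic_i$ per task, and we call $c_i$ his *threshold*.

The requester chooses a scaling factor $a_t$ from a finite set $\mathcal A$ and pays $a_t\,\mathsf{sc}_i(m)+b$ per task. With ground truth, the score is $\mathsf{sc}_i(m)=L_i(m)\mathcal L(m)$. The worker's expected gain from effort is then $\theta_i(a_t-c_i)$. Ignoring the constant $b$, the requester's expected utility per task is
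$$F(q^t)-a_t\sum_iq_i^t,$$
where $F$ is a known nondecreasing function of the quality vector.

Put $G=\sqrt T$. After each step, the log-odds of $e_i^t$ increases by $\lambda_i/G$ times the expected gain from effort at that step. This is MWU with the usual no-regret tuning. The requester does not know $\theta_i$, $c_i$, $\lambda_i$ or $e_i^0$. She knows $T$ and a constant $\kappa>0$ for which the following hold.

- **A1.** We have $\theta_i\in[\kappa,1]$, $\lambda_i\in[\kappa,1/\kappa]$, $e_i^0\in[\kappa,1-\kappa]$ and $\mathcal A\subset[0,1/\kappa]$. Both $|F|$ and the Lipschitz constant of $F$ are at most $1/\kappa$.
- **A2.** Every threshold lies in $[0,a_{\max})$, at distance at least $\kappa$ from $\mathcal A$. The thresholds above $a_{\min}$ are at least $\kappa$ apart.
- **A3.** At least four thresholds lie below $a_{\min}$. The requester does not know which.

**General model.** There are $d$ payment rules, and each worker has at most $K$ strategies. The requester plays one rule $j_t$ per step. The *state* $Y_t\in\mathbb N^d$ counts the plays of each rule before step $t$. Worker $i$ uses strategy $k$ with probability
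$$p_{ik}(\omega,Y)\propto\exp\big(z_{ik}+\langle w_{ik},Y\rangle/G\big),\qquad\omega=(w,z).\tag{1}$$
Here $z$ holds the initial log-weights. The vector $w_{ik}\in\mathbb R^d$ lists the utility of strategy $k$ under each rule, multiplied by $\lambda_i$. The linear update, which multiplies a weight by $1+\lambda_iu/G$, also has the form (1).

The true parameter $\omega^*$ is unknown. Rule $j$ gives the requester utility $R_j(p)\in[0,1]$, where $R_j$ is any $1/\kappa$-Lipschitz function. Define
$$\mathrm{OPT}=\max_{j_0,\dots,j_{T-1}}\sum_tR_{j_t}(p(\omega^*,Y_t)),$$
where each sequence generates its own states. The *regret* is OPT minus the requester's expected total utility. In the crowdsourcing model, OPT uses ground-truth scores.

We say that the requester has *$\beta$-accurate feedback* if two conditions hold. After each step she sees a vector $y_t$, with entries bounded by $1/\kappa$, whose conditional mean is within $\beta$ of $p(\omega^*,Y_t)$. She also knows functions $\hat R_j$ with $|\hat R_j-R_j|\le\beta$. A player who knows her own payoffs and sees her opponent's actions has $\beta=0$.

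**Non-degeneracy.** Let $\Delta$ be the probability simplex in $\mathbb R^d$. For $x\in\Delta$, let $B_i(x)$ be the set of strategies $k$ for which $\langle w_{ik},x\rangle$ is within $\kappa$ of worker $i$'s maximum.

**Definition.** A parameter $\omega$ is *$\kappa$-regular* if $\|\omega\|_\infty\le1/\kappa$ and the following holds for every $x\in\Delta$ and every array $(b_{ik})$. There is a vector $v$, supported on $\{j:x_j\ge\kappa\}$ and with $\|v\|_1\le\|b\|_\infty/\kappa$, such that for each $i$ the number $\langle w_{ik},v\rangle-b_{ik}$ is the same for all $k\in B_i(x)$.

In words, near-ties can be adjusted freely with the rules already in use. This quantifies the usual non-degeneracy of matrix games.

Almost every $\omega$ is regular for some $\kappa>0$. To see this, fix a support and a set of tied strategies for each worker. The matrix of utility differences from one tied strategy per worker has full rank for almost every $w$. If the ties occur at a point with that support, the matrix has a nonzero kernel, so its rows are independent. Compactness of $\Delta$ then gives a uniform $\kappa$.

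**Conventions.** The constants $c,C$ and those in $O(\cdot)$ depend only on $N,K,d,\kappa$, and $T$ is large. We use the $\ell_1$ norm for states and the Euclidean norm for strategy profiles. The exploration scale $\tau$ is $\lceil T^{2/3}\rceil$ or $\lceil T^{3/5}\rceil$, so $\tau/G\ge T^{1/10}$. We compare parameters in the norm
$$\|\omega\|_\tau=\|w\|_\infty+(G/\tau)\|z\|_\infty.$$

## 4 Inference-Aided Tracking Mechanism for Crowdsourcing

The mechanism has an inference component and an incentive learning component. The first produces scores and a set of plausible worker models. The second chooses the payments.

### 4.1 Inference

The following lemma replaces the true label by a statistic of the peers' labels.

**Lemma 1 (Scores).** *Let $M\ge C\log^2T$. There are statistics $H_i(m)$, bounded by $C$ and computed from the current labels of the workers other than $i$, with the following property. If three of those workers have quality at least $\kappa^2$, then $\mathbb E[H_i(m)\mathcal L(m)]=1+O(T^{-3})$.*

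The proof is in Appendix A. We use the score $\mathsf{sc}_i(m)=L_i(m)H_i(m)$.

Next, let $\Omega=\{\omega:\|\omega\|_\infty\le1+1/\kappa\}$. For an interval $I$ of steps with $\beta$-accurate feedback, define
$$\mathrm{Loss}_I(\omega)=\sum_{t\in I}\|p(\omega,Y_t)-y_t\|^2,\qquad D_I(\omega)=\sum_{t\in I}\|p(\omega,Y_t)-p(\omega^*,Y_t)\|^2.$$
Put $\Lambda_I=C(\log T+\beta^2|I|)$. Call $\omega\in\Omega$ *consistent on $I$* if its loss is within $3\Lambda_I$ of the minimum over $\Omega$. Let $\mathcal S_I$ be the set of these models.

**Lemma 2 (Confidence).** *With probability at least $1-1/T$, the following holds for all $I$. The set $\mathcal S_I$ contains the ball of radius $T^{-2}$ about $\omega^*$, and every $\omega$ in its convex hull has $D_I(\omega)\le C\Lambda_I$.*

The proof is in Appendix B. We work on this event from now on.

### 4.2 Incentive Learning

Nearby worker models behave alike after a small change of state.

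**Lemma 3 (Transport).** *Let $\omega$ be $\kappa$-regular. Let $\omega'$ satisfy $\|w'-w\|_\infty\le\delta\le c$ and $G\|z'-z\|_\infty\le\sigma$. On $\{Y\ge0:\|Y\|\ge\max(\tau,C\sigma)\}$ there is a map $\Psi$, determined by $\omega$ and $\omega'$, such that:*

1. *$\|\Psi(Y)\|\le C(\delta\|Y\|+\sigma)$, and $\Psi$ has local Lipschitz constant at most $C(\delta+\sigma/\|Y\|)$;*
2. *$\Psi_j(Y)=0$ whenever $Y_j<\kappa\|Y\|/2$;*
3. *$\|p(\omega',Y+\Psi(Y))-p(\omega,Y)\|\le1/T$.*

The requester cannot simply follow $Y+\Psi(Y)$, because counts can never decrease. She therefore also inflates the state slowly. Inflation barely changes the workers' behavior. By property 2, it creates room in every coordinate that needs correction.

A *plan* is a sequence of rules that starts at the current state. We write its states as $Y_s$ for $s_0\le s\le s_1$, where $\|Y_s\|=s$.

**Lemma 4 (Tracking).** *Suppose the requester has $\beta$-accurate feedback and knows a $\kappa$-regular $\omega^0$ with $\|\omega^0-\omega^*\|_\tau\le\delta$, where $T^{-1}\le\delta\le T^{-1/20}$. She can play any plan with $\tau\le s_0\le s_1\le T$ in order, inserting at most $C\delta s_1\log T$ extra steps, so that*
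$$\sum_s\|p^{(s)}-p(\omega^0,Y_s)\|\le C\big(\delta s_1+\sqrt{s_1}+\beta s_1\big)\log T.$$
*Here $p^{(s)}$ is the true profile when plan step $s$ is played. If the horizon is reached, play and the sum stop there.*

The next lemma shows that neither a small model error nor the workers' memory of the exploration destroys much value.

**Lemma 5 (Stability).** *Let $\omega^*$ be $\kappa$-regular, and let $\|\omega^1-\omega^*\|_\tau\le\delta\le T^{-1/20}$. From any state $Y^0$ with $\|Y^0\|=O(\tau)$, some plan ending at time $T$ has total utility at least $\mathrm{OPT}-C(\tau+\delta T)\log T$ in the model $\omega^1$.*

Lemmas 3–5 are proved in Appendix C. Call a strategy *relevant* if it is a best response to some $x\in\Delta$. The mechanism is as follows, with the two exploration plans specified in Appendix D.

> **Algorithm 1: Incentive learning by tracking** (starts at time $\tau$)
>
> 1. *Survey.* Follow a fixed tour of $O(\tau)$ steps. Discard the irrelevant strategies and choose a regular consistent model $\omega^0$.
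> 2. *Calibration.* Form a plan of $O(\tau)$ steps that keeps the workers of $\omega^0$ undecided between pairs of strategies. Track it by Lemma 4. Choose a regular consistent model $\omega^1$ that respects any prior knowledge.
> 3. *Exploitation.* Compute the best plan up to time $T$ for $(\omega^1,\hat R)$. Track it by Lemma 4.

We say that *only costs are unknown* if each $w_{ik}$ is known up to a multiple of the all-ones vector $\mathbf 1$. The initial weights remain unknown in this case.

**Lemma 6 (Identification).** *Let $\omega^*$ be $\kappa$-regular, put $\eta=\sqrt{\log T/\tau}$, and let $\beta=O(\eta)$. With probability $1-O(1/T)$, the survey finds the relevant strategies. On those strategies, and up to shifts that leave (1) unchanged, $\|\omega^1-\omega^*\|_\tau\le C\eta$. If only costs are unknown, the bound is $C\eta G/\tau$.*

## 5 Theoretical Analysis on Regret

We begin with the general model.

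**Theorem 1 (General Payment Rules).** *Let $\omega^*$ be $\kappa$-regular, and let the feedback be $\beta$-accurate from time $\tau$ on. Whatever is played before time $\tau$, Algorithm 1 has the following regret.*

*(a) If $\tau=\lceil T^{2/3}\rceil$ and $\beta=O(T^{-1/3}\sqrt{\log T})$, the regret is $O(T^{2/3}\log^{3/2}T)$.*

*(b) If only costs are unknown, $\tau=\lceil T^{3/5}\rceil$ and $\beta\le T^{-2/5}$, the regret is $O(T^{3/5}\log^{3/2}T)$.*

*Proof.* Let $\delta$ be the bound of Lemma 6. In both cases, $\delta T$ and $\beta T$ are $O(\tau\sqrt{\log T})$. Exploitation starts at time $O(\tau)$. By Lemma 5, its plan has value at least $\mathrm{OPT}-C(\tau+\delta T)\log T-2\beta T$ under $(\omega^1,R)$.

By Lemma 4, at most $C\delta T\log T$ plan steps are cut off by the horizon. Since $R$ is Lipschitz, the remaining steps lose at most $C(\delta T+\sqrt T+\beta T)\log T$. The failure events add $O(1)$ to the regret. ∎

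**Theorem 2 (No Ground Truth).** *In the crowdsourcing model, assume A1–A3 and $M\ge C\log^2T$. There is a mechanism that never sees a true label and has regret $O(T^{2/3}\log^{3/2}T)$. If all $\theta_i$ and $\lambda_i$ are known, regret $O(T^{3/5}\log^{3/2}T)$ is achievable.*

*Proof.* Use the scores of Lemma 1. We claim that the four workers of A3 always have quality at least $\kappa^2$. This holds at time zero. If it holds at time $t$, every worker's expected gain from effort is $\theta_i(a_t-c_i)+O(T^{-3})$. The gain is positive for these four workers, so their effort increases and the claim follows by induction. Hence all workers follow (1) up to an error $O(T^{-2})$, and their average scores have means $q_i^t+O(T^{-3})$.

We next check regularity. The difference between effort and no effort is the vector $h_i=(\lambda_i\theta_i(a-c_i))_{a\in\mathcal A}$. By A2, at any $x\in\Delta$ at most one worker has $|\langle h_i,x\rangle|<\kappa^3/2$. Every entry of $h_i$ has magnitude at least $\kappa^3$, and some $x_j$ is at least $1/d$. A multiple of the $j$th unit vector therefore serves as $v$ in the definition, with a smaller constant in place of $\kappa$.

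If $\theta_i$ is known, the average score divided by $\theta_i$ is an estimate of $e_i^t$ with bias $O(T^{-2})$. If $\lambda_i$ is also known, only costs are unknown. We rescale utilities to $[0,1]$ and apply Theorem 1(b).

Otherwise, play $a_{\max}$ for the first $\tau$ steps. During the second half of these steps, all efforts exceed $1-1/T$. By Azuma's inequality, the average scores estimate every $\theta_i$ to within $C\sqrt{\log T/\tau}$, with probability at least $1-1/T$. Clip these estimates to $[\kappa,1]$ and use them in $y_t$ and $\hat R$. Theorem 1(a) now applies. ∎

Neither exponent can be lowered.

**Theorem 3 (Lower Bounds).** *Let $N=6$, $\mathcal A=\{1,2\}$ and $M\le T^{1/3}$, and let $\kappa$ be a small absolute constant. Give the requester the ground truth and let her use ground-truth scores. In each case below there is a function $F$ such that every policy for choosing $a_t$ has the stated regret on some crowd satisfying A1–A3.*

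*(a) With all worker parameters unknown, the regret is $\Omega(T^{2/3}M^{-1/3})$.*

*(b) With only one threshold unknown, the regret is $\Omega(T^{3/5}M^{-1/5})$.*

Finally, we measure what the dynamic benchmark is worth. Let $F(q)=a_{\max}\sum_iq_i$. Define the *first-best profit*
$$\mathrm{FB}=\sum_i\theta_i\big(a_{\max}-\max(c_i,a_{\min})\big).$$
It is the profit per step when everyone works and each worker is paid only his cost or the minimum rate, whichever is larger.

**Theorem 4 (Value of Dynamic Payments).** *For this $F$, under A1 and A2, we have $\mathrm{OPT}\ge T\cdot\mathrm{FB}/2-O(\sqrt T)$. No fraction larger than $1/2$ holds for all $\kappa$. On the other hand, for each $N$ there is a crowd on which every fixed scaling factor in $[a_{\min},a_{\max}]$ earns at most $T\cdot\mathrm{FB}/\sum_{i\le N}i^{-1}+o(T)$.*

Theorems 4 and 3 are proved in Appendices E and F.

## 6 Conclusion

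Against non-degenerate MWU workers, one episode suffices to approach the value of the best payment sequence. Under A1–A3, with polylogarithmically many tasks per step, the regret exponent is $2/3$. It falls to $3/5$ when accuracies and learning rates are known, and ground truth improves neither exponent.

Our workers update on expected utilities and do not plan ahead, so these are not incentive guarantees against patient strategic workers. We have not optimized the running time or the dependence on $N,K,d,\kappa$, which may be very large.

# Appendix

## A Proof for Lemma 1

Fix $i$ and $m$, and split the other tasks into $J+2$ blocks. Take both $J$ and the block size to be large multiples of $\log T$. The product of the labels of two distinct workers $k,l$ on one task has mean $q_kq_l$.

Use the first block to estimate these means. Choose the triple of peers whose smallest estimated pairwise mean is largest, and call its members $1,2,3$. By Hoeffding's inequality, with probability at least $1-T^{-3}$ their three true pairwise means are at least $\kappa^4/2$. In that case
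$$\mu:=(q_1q_2)(q_1q_3)(q_2q_3)=(q_1q_2q_3)^2\ge\mu_0:=\kappa^{12}/8.$$

Three distinct tasks give a $\pm1$ variable with mean $\mu$. In each of the next $J$ blocks, average such variables and clip the result to $[\mu_0/2,1]$. Given the triple, this produces independent variables $Z_1,\dots,Z_J$ with a common mean $\mu+O(T^{-3})$. Let $Z_0=L_2(m')L_3(m')$ for a task $m'$ in the last block. Define
$$H_i(m)=L_1(m)\,Z_0\sum_{r=0}^J\binom{2r}{r}4^{-r}\prod_{l=1}^r(1-Z_l).$$

We always have $|H_i(m)|\le2/\mu_0$. By the binomial series, the sum has mean $\mu^{-1/2}+O(T^{-3})$. Independence gives
$$\mathbb E[H_i(m)\mathcal L(m)]=q_1q_2q_3\,\mu^{-1/2}+O(T^{-3})=1+O(T^{-3}).\qquad∎$$

## B Proof for Lemma 2

### B.1 Basic Facts

We use three facts about (1).

**(S1)** The profile $p$ is Lipschitz in the exponents. In particular, changing the state by $O(1)$ changes $p$ by $O(1/G)$.

**(S2)** For $\omega\in\Omega$ and $\gamma\in[1/2,2]$, we have $\|p(\omega,\gamma Y)-p(\omega,Y)\|\le C|\gamma-1|$.

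To see this, fix a worker and shift the numbers $u_k=\langle w_{ik},Y\rangle/G$ so that their maximum is zero. Then $p_k\le Ce^{u_k/2}$. Hence the derivative $p_k(u_k-\sum_lp_lu_l)$ with respect to $\gamma$ is bounded.

**(S3)** If $\bar\omega$ is a convex combination of $\omega_1,\dots,\omega_n$, then for every profile $p$,
$$\|p(\bar\omega,Y)-p\|\le C\sum_m\|p(\omega_m,Y)-p\|.$$

For one worker, $p(\bar\omega,Y)=g/\|g\|_1$, where $g_k$ is a weighted geometric mean of the numbers $p_k(\omega_m,Y)$. It lies between their minimum and maximum. So $\|g-p\|_1\le\sum_m\|p(\omega_m,Y)-p\|_1$. Normalizing moves $g$ by $|1-\|g\|_1|\le\|g-p\|_1$.

### B.2 Main Proof

Let $d_t=p(\omega,Y_t)-p(\omega^*,Y_t)$. Then
$$\mathrm{Loss}_I(\omega)-\mathrm{Loss}_I(\omega^*)=D_I(\omega)-2\sum_{t\in I}\langle d_t,y_t-p(\omega^*,Y_t)\rangle.$$
In the last term, the bias contributes at most $D_I(\omega)/4+C\beta^2|I|$ in absolute value. The rest is a martingale with increments bounded by $C\|d_t\|$. By Hoeffding's exponential supermartingale, it is at most $D_I(\omega)/4+C\log T$ in absolute value, except with probability $T^{-C'}$. Here $C'$ can be made as large as needed.

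Take a union bound over intervals and over a $T^{-3}$-net of $\Omega$, and extend to $\Omega$ by (S1). We obtain
$$|\mathrm{Loss}_I(\omega)-\mathrm{Loss}_I(\omega^*)-D_I(\omega)|\le D_I(\omega)/2+\Lambda_I.$$
Thus every $\omega$ with $D_I(\omega)\le2\Lambda_I/3$ is consistent, and this includes the stated ball. Every consistent $\omega$ has $D_I(\omega)\le8\Lambda_I$. By Carathéodory's theorem, a point of the convex hull is a combination of $O(1)$ consistent models. Fact (S3) finishes the proof. ∎

## C Proofs for Lemmas 3–5

### C.1 Transport

Choose a Lipschitz partition of unity $(\phi_m)$ on $\Delta$ with $O(1)$ terms. Let each $\phi_m$ be supported within $\ell_1$ distance $\kappa^2/4$ of a point $x^m$.

Consider the linear map $v\mapsto(\langle w_{ik},v\rangle)_{i,\,k\in B_i(x^m)}$ on vectors supported on $\{j:x^m_j\ge\kappa\}$. Take its values modulo one constant per worker. By regularity, it is onto and has a linear right inverse of norm at most $C$. For small $\delta$, the same holds with $w'$ in place of $w$. Let $\Psi^m(Y)$ be this latter right inverse applied to
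$$b_{ik}(Y)=\langle w_{ik}-w'_{ik},Y\rangle+G(z_{ik}-z'_{ik}),$$
and set
$$\Psi(Y)=\sum_m\phi_m(Y/\|Y\|)\,\Psi^m(Y).$$

Each $\Psi^m$ is affine, with slope $O(\delta)$ and size $O(\delta\|Y\|+\sigma)$. This gives property 1. Property 2 follows from the choice of supports.

The exponent of strategy $k$ at $(\omega',Y+\Psi)$ exceeds its exponent at $(\omega,Y)$ by
$$\big(\langle w'_{ik},\Psi\rangle-b_{ik}\big)/G.\tag{2}$$
A strategy within $\kappa/2$ of the best at $Y/\|Y\|$ belongs to $B_i(x^m)$ for every $m$ that contributes to $\Psi(Y)$. So (2) is the same for all such strategies of worker $i$.

For every strategy, (2) has magnitude at most $\kappa\|Y\|/(8G)$, because $\delta\le c$ and $\|Y\|\ge C\sigma$. The remaining strategies therefore have probability at most $Ce^{-\kappa\tau/(4G)}$ in both models. This proves property 3. ∎

### C.2 Tracking

*Choosing models.* Play is divided into epochs. We maintain a convex body $\mathcal K$, initially $\{\omega\in\Omega:\|\omega-\omega^0\|_\tau\le2\delta\}$. During an epoch, the working model $\omega$ is the centroid of $\mathcal K$. After each plan step, let $I$ consist of the steps of the epoch so far. If $\omega\notin\mathrm{conv}\,\mathcal S_I$, replace $\mathcal K$ by $\mathcal K\cap\mathrm{conv}\,\mathcal S_I$ and start a new epoch.

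Grünbaum's inequality [19] states that a halfspace whose boundary passes through the centroid contains at most a fraction $1-1/e$ of the volume of a convex body. So each new epoch reduces the volume by at least this factor. By Lemma 2, $\mathcal K$ always contains a ball of radius $T^{-2}$. Hence there are $O(\log T)$ epochs.

At every check of an epoch except possibly the last, $\omega\in\mathrm{conv}\,\mathcal S_I$. By Lemma 2, the squared prediction errors on the plan steps of an epoch therefore sum to $O(\Lambda_I)$.

*Inserting steps.* Let $\Psi_s$ be the map of Lemma 3 from $\omega^0$ to the working model for plan step $s$. Here $\sigma\le2\delta\tau$. For a large constant $C_1$, set $\gamma_{s_0}=1+C_1\delta$ and
$$\gamma_{s+1}-\gamma_s=\begin{cases}C_1\delta&\text{if a new epoch starts,}\\ C_1\delta/s&\text{otherwise.}\end{cases}$$
Then $1\le\gamma_s\le1+C\delta\log T\le2$. Define the offset
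$$U_s=(\gamma_s-1)Y_s+\Psi_s(\gamma_sY_s).$$

We claim that $U_s$ is nonnegative and nondecreasing in each coordinate $j$. This is clear for a step at which the $j$th coordinate of the $\Psi$ term vanishes at both ends. Otherwise $Y_{s,j}\ge\kappa s/4$, by property 2, and there are two cases.

- Within an epoch, the first term grows by at least $C_1\delta\kappa/4$, while the second changes by at most $C\delta$.
- At a new epoch, the first term grows by at least $C_1\delta\kappa s/4$, while the second changes by at most $C\delta s$.

The second comparison also gives $U_{s_0}\ge0$. The claim follows for large $C_1$.

Before plan step $s$, the requester inserts steps until the actual state is $Y_s+\lfloor U_s\rfloor$. This is possible by the claim, and it uses at most $C\delta s_1\log T$ steps in total.

*The error.* The actual state is $\gamma_sY_s+\Psi_s(\gamma_sY_s)+O(1)$. By (S1), property 3 and (S2), the working model's prediction there is within $C(1/G+\delta\log T)$ of $p(\omega^0,Y_s)$. By Cauchy–Schwarz, the distances between these predictions and the true profiles sum to at most
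$$C\sqrt{s_1\log T\,(\log T+\beta^2s_1)}.$$
Since $s_1/G\le\sqrt{s_1}$, the lemma follows. ∎

### C.3 Stability

Absorb the starting state into the model by setting $w'=w^1$ and $z'_{ik}=z^1_{ik}+\langle w^1_{ik},Y^0\rangle/G$. Let $\Psi$ be the map of Lemma 3 from $\omega^*$ to $\omega'$. Here $\sigma=O(\tau)$.

Let $(j_s)$ be an optimal sequence for $\omega^*$, with states $Y_s$. Choose large constants $C_1\ll C_2$. For $C_2\tau\le s\le T$, put
$$\gamma_s=1-C_1\tau/s+C_1\delta\log s,\qquad Z_s=\gamma_sY_s+\Psi(\gamma_sY_s).$$
Then $\gamma_s\in[1/2,2]$. Write $\delta_s=\delta+\tau/s$. The increment $\gamma_{s+1}-\gamma_s$ lies between $C_1\delta_s/(2s)$ and $C_1\delta_s/s$. The $\Psi$ term changes by at most $C\delta_s$, and only in coordinates where $Y_{s,j}\ge\kappa s/4$. So $Z_s$ is nondecreasing for large $C_1$. It is nonnegative for large $C_2$, by properties 1 and 2.

Let $\mathbf e_j$ denote the $j$th unit vector. These bounds, property 3 and (S2) give
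$$\|Z_{s+1}-Z_s-\mathbf e_{j_s}\|+\|p(\omega',Z_s)-p(\omega^*,Y_s)\|\le C(\tau/s+\delta\log T).$$
Summing over $s$,
$$\sum_s\sum_jR_j(p(\omega',Z_s))\,(Z_{s+1,j}-Z_{s,j})\ge\mathrm{OPT}-C(\tau+\delta T)\log T.\tag{3}$$

Now play through the states $Y^0+\lfloor Z_s\rfloor$. By (S1), rounding changes each reward by $O(1/G)$. The function $s\mapsto R_j(p(\omega',Z_s))$ has total variation $O(T/G)$. By summation by parts, rounding the increments in (3) therefore costs $O(T/G)$.

This sequence overruns the horizon by at most $C(\tau+\delta T\log T)$ steps. Truncate it, or pad it if it is too short. Rewards lie in $[0,1]$ and $T/G\le\tau$, so the lemma follows. ∎

## D Proof for Lemma 6

### D.1 Geometry of Best Responses

Call two strategies of a worker *adjacent* if both are best responses to some $x\in\Delta$. The best-response regions are closed and cover the connected set $\Delta$. So adjacency connects all relevant strategies of the worker.

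**Lemma 7.** *There is a constant $r\in(0,1/4)$ such that the following hold for every $\kappa$-regular parameter and every worker $i$.*

*(a) An irrelevant strategy trails the best by at least $r$ everywhere on $\Delta$. A relevant strategy leads all others by at least $r$ at some point whose coordinates are all at least $r$.*

*(b) Let $k,l$ be adjacent, and put $h=w_{ik}-w_{il}$. Then $\|h\|_\infty\ge\kappa$. There are $d+1$ test points in $\Delta\cap h^\perp$, with coordinates at least $r$, at which $k$ and $l$ lead all other strategies by at least $r$. Every $u\in h^\perp$ is a linear combination of the test points with coefficients $O(\|u\|)$.*

*Proof.* Let $\epsilon$ be a small constant. Let $S$ be a set of strategies of worker $i$ that are tied at $x$ and within $\epsilon/2$ of the best. Apply regularity with $b_{ik}=\mathbb 1[k\in S]-\langle w_{ik},\mathbf 1\rangle$, and put $x'=x+\epsilon(\mathbf 1+v)$.

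All coordinates of $x'$ are at least $\epsilon$. At $x'$, the members of $S$ remain tied, and they lead the rest of $B_i(x)$ by at least $\epsilon/2$. They lead the strategies outside $B_i(x)$ by at least $\kappa-C\epsilon$. Normalizing $x'$ and taking $|S|=1$ proves (a).

For (b), regularity gives $|h_j|\ge\kappa$ for some $j$. Put $n=\mathbf e_j/h_j$ and take $S=\{k,l\}$. The test points are the normalizations of $x'$ and of $x'+\epsilon'(\mathbf e_m-h_mn)$ for $m\le d$, where $\epsilon'$ is a smaller constant. The last claim follows from the identity $u=\sum_mu_m(\mathbf e_m-h_mn)$ on $h^\perp$. ∎

To *move to* a real vector $Y$ means to play each rule $j$ until its count is $\lfloor Y_j\rfloor$.

### D.2 Survey

Take a $\rho$-net of $\{x\in\Delta:\min_jx_j\ge r/2\}$, where $\rho$ is a small constant. For each net point $x$ and each rule $j$, run the following *probe*. If the current time is $t$, put $t'=\lceil2t/r\rceil$, move to $t'x$, and then play $j$ for $t'$ steps. There are $O(1)$ probes, so the survey takes $O(\tau)$ steps.

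By Lemma 7(a), each relevant strategy has average probability at least $c$ over the survey. Each irrelevant one has probability at most $Ce^{-r\tau/G}$ at all times after $\tau$. By Azuma's inequality, the averages of $y_t$ distinguish the two kinds with probability at least $1-1/T$.

Delete the irrelevant strategies. This changes OPT by $O(\tau)$, and changes later profiles and feedback negligibly. Normalize one remaining strategy of each worker to have $w=0$ and $z=0$. After halving $\kappa$, the reduced parameter is regular. All later uses of Lemmas 2–5 refer to this reduced parameter space.

Let $\omega^0$ be consistent on the survey. Since $\beta^2\tau=O(\log T)$, we have $D_I(\omega^0)=O(\log T)$. Fix strategies $k,l$ that are adjacent for $\omega^*$, and let $h=w^*_{ik}-w^*_{il}$. The error of $\omega^0$ in their log-odds has the form
$$f(Y)=\zeta+\langle g,Y\rangle/G,\qquad|\zeta|,\|g\|\le C.$$
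Choose $j$ with $|h_j|\ge\kappa$, and let $x$ be a test point. Consider the probe in direction $j$ from a net point within $\rho$ of $(x-\frac r2\mathbf e_j)/(1-\frac r2)$. It crosses $h^\perp$ at a state with direction $x+O(\rho)$.

For the next $3G$ steps, both $k$ and $l$ have true probability at least $c$. The first third and the last third of these steps each contain a step with prediction error at most $C\sqrt{\log T/G}$. At those two steps, $|f|\le C\sqrt{\log T/G}$. Subtracting the two values gives the first bound below, and using $|\zeta|\le C$ gives the second:
$$|g_j|\le C\sqrt{\log T/G},\qquad|\langle g,x\rangle|\le CG/\tau+C'\rho\|g\|.$$
The constant $C'$ does not depend on $\rho$. The test points and $\mathbf e_j$ span $\mathbb R^d$ with bounded coefficients. For small $\rho$, we conclude that $\|g\|\le CT^{-1/10}$. Summing along adjacent pairs gives
$$\|\omega^0-\omega^*\|_\tau\le CT^{-1/10}.$$

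### D.3 Calibration

By Lemma 7(a) and the last bound, every remaining strategy is relevant for $\omega^0$. Take a pair $k,l$ that is adjacent for $\omega^0$. Choose a bounded vector $n^0$ with $\langle w^0_{ik}-w^0_{il},n^0\rangle=1$.

For each such pair, each of its test points $x$, and each $b\in\{0,1\}$, the plan contains a *stretch* that moves through the points
$$sx+G\,(b-z^0_{ik}+z^0_{il})\,n^0,\qquad s=t',\dots,2t'.$$
Here $t'=\lceil2t/r\rceil$, where $t$ is the plan time reached so far. Along the stretch, $\omega^0$ predicts log-odds $b+o(1)$ between $k$ and $l$, and negligible probability for the worker's other strategies. The plan has length $O(\tau)$, and each stretch has length at least $\tau$.

By Lemma 4, tracking inserts $o(\tau)$ steps and has total error $o(\tau)$. Also, any $\omega^1$ consistent on this phase has $D_I(\omega^1)=O(\log T)$. By Markov's inequality, the first third and the last third of each stretch each contain a step at which:

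- the actual state is $Y=sx+o(\tau)$;
- the true log-odds $\ell(Y)$ equals $b+o(1)$, and both strategies have probability at least $c$;
- the log-odds error $f(Y)=\zeta+\langle g,Y\rangle/G$ of $\omega^1$ is at most $C\eta$ in absolute value.

Let $h=w^*_{ik}-w^*_{il}$, and choose a bounded $n$ with $\langle h,n\rangle=1$. Put $\Pi Y=Y-\langle h,Y\rangle n\in h^\perp$. Then
$$f(Y)=\alpha_0+\alpha_1\ell(Y)+\langle\alpha_2,\Pi Y/\tau\rangle,$$
where $\alpha_1=\langle g,n\rangle$ and $\alpha_0=\zeta-\alpha_1(z^*_{ik}-z^*_{il})$. The vector $\alpha_2$ is $\tau/G$ times the orthogonal projection of $g$ onto $h^\perp$.

Subtracting the two values of $f$ in one stretch gives $|\langle\alpha_2,\Pi x\rangle|\le C\eta+o(1)\|\alpha\|$. The vectors $\Pi x=x+o(1)$ span $h^\perp$ with bounded coefficients, so the same bound holds for $\|\alpha_2\|$. A stretch with $b=0$ then bounds $\alpha_0$, and one with $b=1$ bounds $\alpha_1$. Hence $\|\alpha\|\le C\eta$.

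It follows that $|\zeta|\le C\eta$ and $\|g\|\le C\eta$. If only costs are unknown, then $g$ is a multiple of $\mathbf 1$. Since $\langle\mathbf 1,\Pi x\rangle=1+o(1)$, the bound on $\alpha_2$ gives $\|g\|\le C\eta G/\tau$. Summing along adjacent pairs proves the lemma. ∎

## E Proof for Theorem 4

We first account for a worker's total gain. Let $\ell_t$ be his log-odds of effort, and let $\Phi(\ell)=\log(1+e^\ell)$. Taylor's theorem gives
$$\Phi(\ell_{t+1})-\Phi(\ell_t)=\lambda_iq_i^t(a_t-c_i)/G+O(1/T).$$
Since $\Phi(\ell)=\ell_++O(1)$, every sequence satisfies
$$\sum_tq_i^t(a_t-c_i)=\theta_i\Big(\sum_t(a_t-c_i)\Big)_++O(\sqrt T).\tag{4}$$

Rescale so that $a_{\min}=0$ and $a_{\max}=1$, and write $\bar c_i$ for the rescaled thresholds. Let $A_t$ be the sum of the rescaled factors before step $t$, and put $y=A_T/T$. Let $m_i(y)=\min(1,y/\bar c_i)$ if $\bar c_i>0$, and $m_i(y)=1$ otherwise.

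After time $Tm_i(y)$, worker $i$'s effort decays geometrically and sums to $O(\sqrt T)$. Define his *idle time* as $I_i=\sum_{t<Tm_i(y)}(1-e_i^t)$. By (4), the requester's total utility is
$$T\varphi(y)-\sum_i\theta_i(1-\bar c_i)I_i+O(\sqrt T),\qquad\varphi(y)=\sum_i\theta_i\big(m_i(y)-y\big).\tag{5}$$

Paying the top rate for $\lfloor yT\rfloor$ steps and the bottom rate afterwards makes every $I_i=O(\sqrt T)$. This is the free-fall schedule of [13]. Hence
$$\mathrm{OPT}=T\max_y\varphi(y)+O(\sqrt T).\tag{6}$$
Averaging over $y$ proves the first claim, because
$$\int_0^1\varphi(y)\,dy=\frac12\sum_i\theta_i\big(1-(\bar c_i)_+\big)=\mathrm{FB}/2.$$

For tightness, take four workers with $\bar c_i<0$ and $\theta_i=\rho/4$, and one with $\bar c_i=1-\rho$ and $\theta_i=1$. Then $\mathrm{FB}=2\rho$, while
$$\varphi(y)\le\rho(1-y)+\frac{y\rho}{1-\rho}\le\frac{\rho}{1-\rho}.$$
The ratio tends to $1/2$ as $\rho\to0$.

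For the last claim, take $\theta_i=1$ and $\bar c_i=1-1/(2i)$. A fixed rate that covers exactly $k\ge1$ thresholds earns at most $k(1-\bar c_k)=1/2$ per step in the limit. On the other hand, $\mathrm{FB}=\frac12\sum_{i\le N}i^{-1}$. ∎

## F Proof for Theorem 3

We keep the notation of Appendix E, so $\bar c_i=c_i-1$ and $A_t=\sum_{s<t}(a_s-1)$. Workers $3,\dots,6$ have $\theta_i=1/4$ and $\bar c_i=-1/2$. Unless stated otherwise, $\theta_1=\theta_2=1/2$, $\bar c_1=1/4$, $\bar c_2=1/2$, $\lambda_i=1$ and $e_i^0=1/2$.

Each part uses two crowds and an event $B$ determined by a stopped history. If the two laws of that history have KL divergence at most $1/2$, Pinsker's inequality gives $\mathbb P_0(B)+\mathbb P_1(B^c)\ge1/2$. Every sequence has nonnegative regret. It therefore suffices to show that the regret is large on $B$ for crowd 0 and on $B^c$ for crowd 1.

### F.1 Part (a)

Let $F(q)=8q_1q_2$ and $\epsilon=c(MT)^{-1/3}$. Crowd 0 has $\theta_2=1/2-\epsilon$, and crowd 1 has $\theta_2=1/2+\epsilon$. Set $\lambda_2=1/\theta_2$, so that efforts evolve identically in the two crowds.

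Put $Q=C\sqrt T\log T$, which is $o(\epsilon T)$. Call step $t$ *active* if $A_t\ge t/2-Q$. At all other steps, $e_2^t\le T^{-3}$. Let $n$ be the number of active steps, and let $s\ge n$ be the time at which the last one ends.

By (4), the total utility equals
$$\sum_tW(q^t)-A_T-\tfrac12(A_T-T/4)_+-\theta_2(A_T-T/2)_++O(\sqrt T),$$
after dropping the constant $-T$. Here $W(q)=8q_1q_2-\frac54q_1-\frac32q_2$. The maximum of $W$ is $W^*=\frac52\theta_2-\frac58$.

At inactive steps, $W\le O(T^{-3})$. From time $s$ until $\min(T,2s)-O(Q)$, worker 1 works and worker 2 does not, so $W=-5/8+O(T^{-3})$. Also, $A_T\ge s/2-O(Q)$. Up to $O(Q)$, the total utility is therefore at most
$$\begin{cases}W^*n-\frac98s\le-n/3,&s\le T/2,\\[2pt]W^*n-\frac18s-\frac12T\le(W^*-\frac18)n-\frac12T,&s>T/2.\end{cases}\tag{7}$$

Let $B=\{n\ge\epsilon T\}$.

For crowd 0, always paying the bottom rate earns $-O(Q)$. Here $W^*-\frac18=\frac12-\frac52\epsilon$, so (7) gives regret at least $\epsilon T/3-O(Q)$ on $B$.

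For crowd 1, keeping $A_t=t/2+Q+O(1)$ after the first $O(Q)$ steps earns $\frac52\epsilon T-O(Q)$. On $B^c$, both bounds in (7) are nonpositive, so the regret is $\Omega(\epsilon T)$.

Stop the history when $B$ occurs. Each active step contributes $O(M\epsilon^2)$ to the divergence, and the inactive steps contribute $o(1)$ in total. The divergence is $O(M\epsilon^3T)+o(1)$, which is at most $1/2$ for small $c$. The regret is thus $\Omega(\epsilon T)=\Omega(T^{2/3}M^{-1/3})$.

### F.2 Part (b)

Let $F(q)=2\sum_iq_i$, $t_0=c(T^3/M)^{1/5}$ and $\epsilon=t_0/T$. Note that $t_0/\sqrt T\ge cT^{1/30}$. Crowd 0 has $\bar c_1=1/4$, and crowd 1 has $\bar c_1=1/4+\epsilon$.

The function $\varphi$ has slope $1/(2\bar c_1)-1\ge1/2$ to the left of $\bar c_1$, and slope at most $-1$ to the right. By (5) and (6), the regret of a sequence is at least
$$\tfrac12T|y-\bar c_1|+\tfrac14I_2-O(\sqrt T).\tag{8}$$

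Let $E$ be the event that $A_t\le t/3$ for some $t\in[t_0,0.55T]$. We claim that the regret on $E$ is $\Omega(t_0)$ for both crowds. If $y<0.24$, this follows from the first term of (8). Otherwise, the steps $t'\in[0.8t,0.85t]$ all count toward $I_2$, and they satisfy $A_{t'}\le5t'/12$. Worker 2 has effort $o(1)$ at these steps, so $I_2=\Omega(t_0)$.

Let $B$ be the event that $E$ fails and $A_{\lfloor0.55T\rfloor}\ge(1/4+\epsilon/2)T$.

For crowd 0, the event $B$ implies $y-\bar c_1\ge\epsilon/2$. So the regret on $B$ is $\Omega(t_0)$.

For crowd 1, suppose that neither $B$ nor $E$ occurs. If $y\le1/4+3\epsilon/4$, the first term of (8) is $\Omega(t_0)$. Otherwise, all steps in $[(1/2+5\epsilon/4)T,\,(1/2+3\epsilon/2)T]$ count toward $I_2$. They satisfy $A_t-t/2\le-t_0/8$, so $I_2=\Omega(t_0)$. The regret is therefore $\Omega(t_0)$ on all of $B^c$.

Stop the history as soon as $E$ occurs, or at time $\lfloor0.55T\rfloor$. At a step $t\le t_0$, worker 1's log-odds differ between the crowds by $O(\epsilon t/G)$. At later steps before stopping, his effort exceeds $1-T^{-3}$ in both crowds. The divergence is therefore at most
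$$CM\sum_{t\le t_0}\epsilon^2t^2/T+o(1)\le CMt_0^5/T^3+o(1),$$
which is at most $1/2$ for small $c$. The regret is thus $\Omega(t_0)=\Omega(T^{3/5}M^{-1/5})$. ∎
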